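\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rd}{{\rm d}}

\title{Correlation of local densities of states on small mesoscopic scales in non-Gaussian random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider band matrices of width $W$ on a torus of side $L\le W^C$ in dimension $d=1,2$, whose entries have symmetric laws and finite moments of all orders. We compute the correlation of the densities of states in two bulk windows of size $\eta$ at distance $\omega\gg\eta$, across the Thouless energy. This was known for $\eta\gg W^{-d/3}$. We reach $\eta\gg W^{-1}$ in dimension $1$ and $\eta\gg\max(W^{-4},(LW)^{-1})$ in dimension $2$. If the profile has compact support and the law of the matrix is invariant under point reflections, we reach $\eta\gg\max(W^{-2},L^{-1})$ and $\eta\gg L^{-2}$. Under these two conditions the correlation in dimension $2$ changes sign at least $(2/\pi-o(1))\log\min(L/W,W)$ times when $L$ is any power of $W$ greater than one and $\eta\ll W^2/L^2$.
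\end{abstract}

\section{Introduction}
A random band matrix describes a particle hopping on a lattice with random amplitudes of range $W$. Let $d\in\{1,2\}$, let $\T=[-L/2,L/2)^d\cap\mathbb Z^d$ be the discrete torus, and put $N=L^d$, $M=W^d$. We let $W\to\infty$ with $L/W\to\infty$ and $L\le W^C$. The matrix $H=(H_{xy})_{x,y\in\T}$ is Hermitian, with entries that are independent up to this constraint. Either $H$ is real ($\beta=1$), or $\E H_{xy}^2=0$ for $x\ne y$ ($\beta=2$). Each entry has the same law as its negative, and
\[
S_{xy}:=\E|H_{xy}|^2=\frac{f((x-y)/W)}{\sum_{a\in\T}f(a/W)},\qquad \E|H_{xy}|^p\le C_pS_{xy}^{p/2}\quad\text{for all }p,
\]
where $x-y$ is taken in $\T$. As in \cite{EK2,Louis}, the profile $f$ is fixed, even, bounded, non-negative and piecewise $C^1$, with $\int f>0$ and with $|\nabla f|$ and $(1+|x|)^{4+c_1}f$ integrable for some $c_1\in(0,1]$. As in \cite{Louis}, the covariance of $S$ is assumed to be scalar, and we set
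\[
\frac12\sum_xS_{x0}\frac{x_ix_j}{W^2}=\mathcal D\delta_{ij},\qquad Q:=\frac1{32\mathcal D^2}\sum_xS_{x0}\Big|\frac xW\Big|^4.
\]
Our strongest results need one more condition.
\begin{itemize}
\item[\textbf{(R)}] The profile $f$ has compact support, and $(H_{v-x,v-y})_{x,y}$ has the same law as $H$ for every $v\in\T$.
\end{itemize}
The second requirement holds if the variables $H_{xy}/\sqrt{S_{xy}}$ have one conjugation invariant law off the diagonal and one law on it. Random signs and uniform random phases are examples.

Let $\phi_1,\phi_2$ be real Schwartz functions of integral one. For energies $E_1<E_2$ we study
\[
\mathcal R:=\frac{\operatorname{Cov}(Y_1,Y_2)}{\E Y_1\,\E Y_2},\qquad Y_i:=\frac1{N\eta}\Tr\phi_i\Big(\frac{H-E_i}\eta\Big).
\]
Write $\omega=E_2-E_1$, $E=(E_1+E_2)/2$ and $\varrho=\sqrt{4-E^2}/(2\pi)$. The Thouless energy, the rescaled separation and the crossover function are
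\[
\gamma:=\mathcal D\Big(\frac{2\pi W}L\Big)^2,\qquad b:=\frac\omega{2\pi\varrho\gamma},\qquad F_d(b):=\re\sum_{n\in\mathbb Z^d}\frac1{(|n|^2+ib)^2}.
\]
The matrix used in \cite{EK2,Louis} is a deterministic multiple of ours, with spectrum $[-1,1]$. Finally, for $s>0$ let
\[
\ell(s):=\min\Big(L,\frac W{\sqrt s}\Big),\qquad\theta(s):=\frac1{s\,\ell(s)^d},\qquad
\delta(s):=\begin{cases}\theta(s)&\text{under \textbf{(R)}},\\ \theta(s)\ell(s)/W&\text{otherwise.}\end{cases}
\]
These three functions are non-increasing. For fixed $\kappa,\tau>0$ we assume
\begin{equation}\label{hyp}
E_1,E_2\in[-2+\kappa,2-\kappa],\qquad W^\tau\eta\le\omega\le\tfrac12,\qquad\delta(\eta)\le W^{-\tau}.
\end{equation}

The behaviour of $\mathcal R$ above the Thouless energy was predicted by Altshuler and Shklovskii \cite{AS}. Erd\H os and Knowles \cite{EK1,EK2} proved it for $\eta\gg W^{-d/3}$ when the entries are unimodular, and for $\eta\gg W^{-d/7}$ in general. They describe this restriction as technical \cite[Remark 2.6]{EK2}. Starting from their trace formula, and assuming $\eta\gg W^{-d/3}$, Louis \cite{Louis} computed the crossover in dimension $1$ and found an oscillating term in dimension $2$. The table compares her lower bound on $\eta$ with the last condition in \eqref{hyp}, up to arbitrarily small powers of $W$.
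\begin{center}
\begin{tabular}{l|cc}
&$d=1$&$d=2$\\\hline
\cite{Louis}&$W^{-1/3}$&$W^{-2/3}$\\
this paper, without \textbf{(R)}&$W^{-1}$&$\max(W^{-4},(LW)^{-1})$\\
this paper, with \textbf{(R)}&$\max(W^{-2},L^{-1})$&$L^{-2}$
\end{tabular}
\end{center}
The last line is the natural limit of the problem: $L^{-d}$ is the level spacing, and in dimension $1$ the scale $W^{-2}$ is the spacing within one localization length.

\begin{theorem}\label{Th}
Assume \eqref{hyp}, fix $\epsilon>0$ and put $\mathcal F:=4\beta\pi^4\varrho^4N^2\gamma^2\,\mathcal R$. The following holds for all $b>0$.\\
(i) In dimension $1$,
\[
\mathcal F=F_1(b)+O\Big((b^{-2}+b^{-3/2})\Big(\omega+\frac\eta\omega+W^\epsilon\delta(\omega)\Big)\Big).
\]
(ii) In dimension $2$,
\[
\mathcal F=F_2(b)+\pi(Q-1)\gamma\,|\log(\omega+\gamma)|
+O\Big((b^{-2}+b^{-1})\big(\omega+W^\epsilon\delta(\omega)\big)+\frac\eta\omega(1+b^{-2})e^{-\pi\sqrt{2b}}\Big).
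\]
\end{theorem}

The error involves $\delta(\omega)$ rather than $\delta(\eta)$, so it does not grow when the windows shrink. In the range of \cite{Louis} the term $W^\epsilon\delta(\omega)$ is smaller than $\omega$ for small $\epsilon$. The oscillations of $F_2$ lie in that range only for $L$ up to about $W^{4/3}$. Corollary~\ref{alt} shows that under \textbf{(R)} they occur for $L\asymp W^{1+a}$ with any $a>0$. It also shows that for $a<1$, and $Q$ away from $1$, they stop after $(2/\pi+o(1))\log(L/W)$ half-periods. For $\beta=1$ and $L\gg W^2$ one expects the weak localization correction of \cite{KL} to overtake the logarithmic term. We do not compute that correction.

Our proof uses resolvents and the cumulant expansion \cite{KKP}, as He and Knowles \cite{HK} did for Wigner matrices. Local laws on the smallest scales are known in dimension $1$ for $W\gg\sqrt L$ \cite{YY,ER} and for Gaussian models in dimension $2$ \cite{DYYY,FYY}; see also \cite{LY}. Their errors are measured in terms of $\eta$, which does not suffice for Theorem~\ref{Th}. We work instead with the linear equations satisfied by all moments of resolvent entries. The unstable equations are written as a conservation law, so that their error is the divergence of a current. Under \textbf{(R)} the current is odd under a reflection, and an iteration over length scales shows that odd solutions of the equations are small. Ward identities and parity produce the key cancellations in \cite{YYY,YY,DYYY} as well. The iteration is modelled on large-scale regularity arguments for elliptic equations \cite{AL}.

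\section{Computation of the correlation function}
We write $X\prec Y$, or $X=O_\prec(Y)$, if for all fixed $\epsilon,D>0$ and large $N$ we have $|X|\le N^\epsilon Y$ with probability at least $1-N^{-D}$, uniformly in all parameters. A quantity is \emph{negligible} if it is $O(N^{-D})$ with $D$ as large as we wish.

Let $\widehat S(p)=\sum_xS_{x0}\cos(p\cdot x)$ and $\Delta=1-\widehat S$. By \cite[Lemma B.1]{EK2}, for $p\in[-\pi,\pi]^d$,
\begin{equation}\label{Shat}
\begin{gathered}
\Delta(p)\asymp\min(1,W^2|p|^2),\qquad\widehat S(p)\ge-1+c,\\
\Delta(p)=\mathcal DW^2|p|^2-\frac1{24}\sum_xS_{x0}(p\cdot x)^4+O(|Wp|^{4+c_1}).
\end{gathered}
\end{equation}
Moreover $S_{xy}\le C/M$, so that $\Tr S+\Tr S^2\le CN/M$.

Let $G(z)=(H-z)^{-1}$, and let $m(z)$ be the solution of $m+1/m+z=0$ with $|m|<1$. Put
\[
\mathbf D:=\{z:\ |\re z|\le2-\kappa,\ 0<|\im z|\le1,\ \delta(|\im z|)\le W^{-\tau}\}.
\]
On this set $|\im z|\ge1/N$ and $|\im m|\ge c$. For $z_1,z_2\in\mathbf D$ write $m_\sigma=m(z_\sigma)$ and $\xi=m_1m_2$. If $z_1,z_2$ lie in the same half-plane, then $|1-\xi|\ge c$ and we set $s=1$. Otherwise we call them \emph{opposite} and set $s=|z_1-z_2|$. In that case
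\begin{equation}\label{zeta}
\zeta:=\frac1\xi-1=\frac{z_1-z_2}{m_1-m_2},\qquad|\zeta|\asymp s,\qquad|\arg\zeta|\le\pi-c,
\end{equation}
since numerator and denominator lie in the same half-plane and $|\im(m_1-m_2)|\ge c$. In particular $|\zeta+t|\asymp s+t$ for $t\ge0$.

The main work is the following trace formula, which is proved in the appendix.

\begin{proposition}\label{res}
Let $\mathsf c_{xy}$ be the joint cumulant of $H_{xy},H_{xy},H_{yx},H_{yx}$. For $z_1,z_2\in\mathbf D$ we have $\E\Tr G(z_1)=Nm_1+O_\prec(N/M)$ and
\[
\E[\Tr G(z_1)\Tr G(z_2)]-\E\Tr G(z_1)\,\E\Tr G(z_2)=\mathcal C(z_1,z_2)+O_\prec\Big(\frac{N\theta(s)\delta(s)}s\Big),
\]
where
\[
\mathcal C(z_1,z_2):=m_1'm_2'\Big(\frac2\beta\Tr\frac S{(1-\xi S)^2}-\Big(\frac2\beta-1\Big)\Tr S+2\xi\sum_{x\ne y}\mathsf c_{xy}\Big).
\]
\end{proposition}

Let $\chi$ be a smooth even function supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define
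\[
h_i(x):=\frac1\eta\phi_i\Big(\frac{x-E_i}\eta\Big)\chi\Big(\frac{x-E_i}{W^{\tau/2}\eta}\Big),\qquad
\overline F_d:=\iint h_1(x_1)h_2(x_2)F_d\Big(b\,\frac{x_2-x_1}\omega\Big)\rd x_1\rd x_2.
\]

\begin{proposition}\label{smooth}
Under \eqref{hyp},
\[
\mathcal F=\overline F_d+\mathbf 1(d=2)\,\pi(Q-1)\gamma|\log(\omega+\gamma)|+O\big((b^{-2}+b^{d/2-2})(\omega+W^\epsilon\delta(\omega))\big).
\]
\end{proposition}

\begin{proof}
Up to a negligible error, $NY_i=\Tr h_i(H)$ and $\int h_i=1$. By the Helffer--Sj\"ostrand formula,
\[
\Tr h_i(H)=\frac1\pi\int\bar\partial\tilde h_i(z)\Tr G(z)\,\rd^2z,\qquad\tilde h_i(x+iy):=\chi(y/\eta)\sum_{k\le k_1}h_i^{(k)}(x)\frac{(iy)^k}{k!},
\]
and $\int|\bar\partial\tilde h_i(x+iy)|\rd x\le C\eta^{-1}(|y|/\eta)^{k_1}\mathbf 1(|y|\le\eta)$. For large $k_1$ the region $|y|\le W^{-\tau/2}\eta$ is negligible. Elsewhere $\delta(|y|)\le W^{-\tau/2}$, because $t\delta(t)$ is non-decreasing. So Proposition~\ref{res} applies with $\kappa/2$ and $\tau/2$, and $s\asymp\omega$ or $s=1$. Stokes' theorem in each half-plane gives
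\begin{align*}
N^2\operatorname{Cov}(Y_1,Y_2)={}&\frac1{2\pi^2}\iint h_1h_2\re\big[\mathcal C(x_1+i0,x_2-i0)-\mathcal C(x_1+i0,x_2+i0)\big]\rd x_1\rd x_2\\
&+O_\prec(N\theta(\omega)\delta(\omega)/\omega).
\end{align*}
In the same way $\E Y_i=\varrho+O(\omega)+O_\prec(1/M)$. Everything in the square bracket is $O(N/M)$, except for the first trace in $\mathcal C(x_1+i0,x_2-i0)$. For this term
\begin{equation}\label{pref}
m_1'm_2'\Tr\frac S{(1-\xi S)^2}=\frac{1+O(\omega)}{(2\pi\varrho)^2}\Tr\frac S{(\zeta+1-S)^2},\qquad\zeta=\frac{i(x_2-x_1)}{2\pi\varrho}+O(\omega^2),
\end{equation}
by $m'=m^2/(1-m^2)$ and \eqref{zeta}. We claim that
\begin{equation}\label{trace}
\Tr\frac S{(\zeta+1-S)^2}=\sum_{n\in\mathbb Z^d}\frac1{(\zeta+\gamma|n|^2)^2}+\mathbf 1(d=2)\frac{\pi(Q-1)}\gamma|\log(\omega+\gamma)|+O(N\theta(\omega)).
\end{equation}
Note that $N\theta(\omega)\asymp\omega^{-1}(1+b^{d/2})\ge cN/M$.

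The trace is the sum of $\widehat S/(\zeta+\Delta)^2$ over $p=2\pi n/L$, $n\in\T$. Put $t_n=\gamma|n|^2$. The modes with $t_n>1$ contribute $O(N/M)$ to both sums in \eqref{trace}. Indeed, for the trace the summand is $\widehat S/(1+\zeta)^2+O(\widehat S^2)$, and only $O(N/M)$ modes are missing from $\sum\widehat S=\Tr S$.

For $t_n\le1$ the two summands differ by $O(1/(\omega+t_n))$, by \eqref{Shat}. This proves \eqref{trace} for $d=1$, and for $d=2$ it disposes of the modes with $t_n\le\omega+\gamma$. For the remaining modes the difference equals
\[
\frac{q(n/|n|)-1}{t_n}+O\big(\omega t_n^{-2}+t_n^{c_1/2-1}\big),\qquad q(e):=\frac1{12\mathcal D^2}\sum_xS_{x0}\Big(\frac{e\cdot x}W\Big)^4.
\]
The errors sum to $O(1/\gamma)$. The mean of $q$ over the unit circle is $Q$, so comparison with an integral gives \eqref{trace}.

Finally, $\sum_n(\omega+t_n)^{-k}\le C\omega^{1-k}N\theta(\omega)$ for $k=2,3$. Hence the two errors in \eqref{pref} also cost $O(N\theta(\omega))$. The result follows from $\gamma^2N\theta(\omega)\asymp\omega(b^{-2}+b^{d/2-2})$.
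\end{proof}

It remains to remove the smoothing. Since $\iint|h_1h_2||x_2-x_1-\omega|\le C\eta$, we have, up to a negligible error,
\begin{equation}\label{unsmooth}
|\overline F_d-F_d(b)|\le C\frac\eta\omega\sup\big\{|tF_d'(t)|:\ |t/b-1|\le2W^{-\tau/2}\big\}.
\end{equation}

\subsection{Dimension 1}
\begin{proof}[Proof of Theorem~\ref{Th}(i)]
Termwise differentiation gives $|tF_1'(t)|\le C(t^{-2}+t^{-3/2})$. Now combine \eqref{unsmooth} with Proposition~\ref{smooth}.
\end{proof}

As in \cite{Louis}, differentiating the partial fraction expansion of $\coth$ gives
\[
F_1(b)=\re\Big[\frac{\pi\coth(\pi\sqrt\mu)}{2\mu^{3/2}}+\frac{\pi^2}{2\mu\sinh^2(\pi\sqrt\mu)}\Big]_{\mu=ib}.
\]
Thus $F_1(b)\sim-b^{-2}$ at zero and $F_1(b)\sim-2^{-3/2}\pi b^{-3/2}$ at infinity, and we obtain the two limiting regimes.

\begin{corollary}
Let $d=1$, assume \eqref{hyp} and let $\omega\to0$. Then
\[
\mathcal R\sim-\frac1{\beta(\pi\varrho L\omega)^2}\quad\text{if }b\to0,\qquad
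\mathcal R\sim-\frac1{8\beta(\pi\varrho)^{5/2}\sqrt{\mathcal D}\,LW\omega^{3/2}}\quad\text{if }b\to\infty.
\]
\end{corollary}

\subsection{Dimension 2}
The leading term in the next statement was found in \cite{Louis} with the Abel--Plana formula. We use Poisson summation, which also controls the derivative.

\begin{proposition}\label{F2}
For all $b>0$ we have $|bF_2'(b)|\le C(1+b^{-2})e^{-\pi\sqrt{2b}}$. For $b\ge1$,
\[
F_2(b)=-4\pi^2b^{-3/4}e^{-\pi\sqrt{2b}}\Big(\sin\Big(\pi\sqrt{2b}-\frac\pi8\Big)+O(b^{-1/2})\Big).
\]
\end{proposition}

\begin{proof}
Let $|\arg\mu|\le3\pi/4$ and $|\mu|\ge1/2$. Poisson summation and the asymptotics of the Bessel function $K_1$ give
\[
\sum_{n\in\mathbb Z^2}\frac1{(|n|^2+\mu)^2}-\frac\pi\mu=\frac{2\pi^2}{\sqrt\mu}\sum_{k\ne0}|k|K_1(2\pi|k|\sqrt\mu)=4\pi^2\mu^{-3/4}e^{-2\pi\sqrt\mu}\big(1+O(|\mu|^{-1/2})\big).
\]
At $\mu=ib$ the term $\pi/\mu$ is imaginary, and the expansion follows. For $b\ge1$ the derivative is bounded by Cauchy's estimate on the disc $|\mu-ib|\le\sqrt b/2$. For $b\le1$ differentiate termwise.
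\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(ii)]
If $b\le W^\tau$, then $e^{-\pi\sqrt{2t}}\asymp e^{-\pi\sqrt{2b}}$ for the values of $t$ in \eqref{unsmooth}. Otherwise the right side of \eqref{unsmooth} is negligible. So Propositions~\ref{smooth} and~\ref{F2} give the claim.
\end{proof}

We now fix $E$ and $\eta$ and regard $\mathcal R$ as a function of $\omega$. Put $\omega_k:=\pi\varrho\gamma(k+5/8)^2$.

\begin{corollary}\label{alt}
Let $d=2$ and $L\asymp W^{1+a}$, with $a>0$ and $E\in(-2,2)$ fixed. Assume $\eta\le W^{-\tau}\gamma$ and $\delta(\eta)\le W^{-\tau}$. Put $a_*=\min(a,1)$ under \textbf{\textup{(R)}} and $a_*=\min(a,1-a/2)$ otherwise. There are constants $k_0,c'>0$ such that the following holds for fixed $\epsilon>0$ and large $W$.\\
(i) For all integers $k_0\le k\le(1-\epsilon)\frac2\pi a_*\log W$, the sign of $\mathcal R(\omega_k)$ is $(-1)^{k+1}$.\\
(ii) Suppose $|Q-1|\ge c$, and $a<1$ under \textbf{\textup{(R)}} or $a<2/3$ otherwise, so that $a_*=a$. Then $\mathcal R(\omega)$ has the sign of $Q-1$ on $[\omega_k,c']$, where $k=(1+\epsilon)\frac2\pi\log(L/W)$.
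\end{corollary}

For small $\tau$, such values of $\eta$ exist for every $a$ under \textbf{(R)}, and for $a<2$ in general.

\begin{proof}
We have $\gamma+\delta(\gamma)\asymp W^{-2a_*}$. At $\omega=\omega_k$ the sine in Proposition~\ref{F2} equals $(-1)^k$. So for $k\ge k_0$ the term $F_2(b)$ has sign $(-1)^{k+1}$ and size $k^{-3/2}e^{-\pi k}$. In the range of (i) the other terms of Theorem~\ref{Th}(ii) are $O_\prec(W^{-2a_*})+O(W^{-\tau}e^{-\pi k})$, which is smaller.

In (ii) we have $e^{-\pi\sqrt{2b}}\le\gamma$, and $W^{\epsilon'}\delta(\omega)\le\gamma\le\omega$ for a small $\epsilon'>0$. Hence $\mathcal F=\gamma\big(\pi(Q-1)|\log\omega|+O(1)\big)$.
\end{proof}

\section*{Appendix}
We prove Proposition~\ref{res}. Write $G_\sigma=G(z_\sigma)$ and $X_\sigma=G_\sigma-m_\sigma$, with entries $G_\sigma(x,y)$ and $X_\sigma(x,y)$. Put
\[
\theta=\theta(s),\qquad\Gamma=\frac{\delta(s)}{\theta(s)},\qquad\langle x\rangle=1+\frac{|x|}W,\qquad\Lambda(z)=\max_{x,y}|(G(z)-m(z))_{xy}|.
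\]
Note that $\theta\ge c/M$ and $\Gamma\ge c$. Up to and including Lemma~\ref{mom} we assume that for some deterministic $\lambda\ge\theta$
\begin{equation}\label{apriori}
\Lambda(z_1)^2+\Lambda(z_2)^2\prec\lambda,\qquad\Gamma\lambda\le N^{-c}.
\end{equation}
Lemma~\ref{local} will then verify this assumption.

\subsection*{The propagator}
Let $w^x_\zeta:=(\zeta+1-S)^{-1}Se_x$, where $e_x$ is a coordinate vector.

\begin{lemma}\label{ker}
(a) Let $|\xi|\le1$ and $|1-\xi|\ge c$. Then $\|(1-\xi S)^{-1}\|_{\infty\to\infty}\prec1$, and the off-diagonal entries of $(1-\xi S)^{-1}$ are $O_\prec(1/M)$. Up to a negligible error, this matrix is a polynomial in $\xi S$ of degree at most $\log^2N$.\\
(b) Let $|\arg\zeta|\le\pi-c$, $t=|\zeta|\in[N^{-2},C]$, $w=w^x_\zeta$ and $g=w(\cdot+h)-w$. Then
\[
\|w\|_\infty\prec\theta(t),\qquad\|g\|_1\prec\frac{\ell(t)}W\langle h\rangle,\qquad\max_q\sum_y\frac{|g_y|}{\langle y-q\rangle}\prec\langle h\rangle.
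\]
(c) Under \textbf{\textup{(R)}} and for $t\in[N^{-2},1]$, the vector $w^x_t$ is negligible beyond distance $Wt^{-1/2}\log^2N$ from $x$.
\end{lemma}

\begin{proof}
(a) By \eqref{Shat}, $T=(1+\xi S)/2$ has spectral norm at most $1-c'$. Hence $\|T^k\|_{\infty\to\infty}\le\min(1,\sqrt N(1-c')^k)$. Now use $(1-\xi S)^{-1}=\frac12\sum_kT^k=1+\xi S(1-\xi S)^{-1}$.

(b) By translation and telescoping we may take $x=0$ and $|h|\le W$. Write $\ell=\ell(t)$. If $0\le\varphi\le C$ and $N^{-1}\sum_p\varphi(p)\le C/M$, then \eqref{Shat} gives, for $k=1,2$,
\begin{equation}\label{sums}
\frac1N\sum_p\frac\varphi{(t+\Delta)^k}\prec\frac1{t^k\ell^d},\qquad\frac1N\sum_{p\ne0}\frac\varphi{t+\Delta}\prec\frac{\ell^{2-d}}{W^2}.
\end{equation}
The bound on $w$ follows from $(1+\zeta)w=Se_0+Sw$ and \eqref{sums} with $\varphi=\widehat S^2$.

Next, $\widehat g=\widehat S\psi$ with $\psi=(e^{ip\cdot h}-1)/(\zeta+\Delta)$. We have $\psi(0)=0$ and $|\psi|\le C(t+\Delta)^{-1/2}$. We claim that
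\begin{equation}\label{weighted}
\|g\|_2^2+\ell^{-2}\sum_y|y|^2|g_y|^2\prec\ell^{2-d}/W^2.
\end{equation}
The first term is covered by \eqref{sums}, and so is the second if $\ell=L$. Let $\ell<L$, so that $t=W^2/\ell^2$. Multiplication by $y_j$ corresponds, up to constants in the $\ell^2$ norm, to the difference quotient $\nabla_j$ in $p_j$ with step $2\pi/L$. Over one step $t+\Delta$ changes by a bounded factor. Also $|\nabla\Delta|\le CW\sqrt\Delta$ by Cauchy--Schwarz, so $|\nabla\psi|\le CW/(t+\Delta)$. Hence
\[
|\nabla_j\widehat g|^2\le CW^2\varphi/(t+\Delta)^2,\qquad\varphi=\widehat S^2+W^{-2}|\nabla_j\widehat S|^2.
\]
By Plancherel's identity \eqref{sums} applies to this $\varphi$, and \eqref{weighted} follows.

Cauchy--Schwarz with $\sum_y(1+|y|/\ell)^{-2}\prec\ell^d$ now bounds $\|g\|_1$. For $d=2$ the last bound follows from $\|g\|_2\prec1/W$ and $\sum_y\langle y\rangle^{-2}\prec W^2$. For $d=1$ it follows from $\sum_y\langle y\rangle^{-1}\prec W$ and
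\[
\|g\|_\infty\le\frac CW+\frac CN\sum_{p\ne0}\widehat S^2\Delta^{-1/2}\prec\frac1W.
\]

(c) Write $w^x_t=\sum_{k\ge1}(1+t)^{-k}S^ke_x$. The terms with $k>t^{-1}\log^2N$ are negligible. For the others apply Hoeffding's inequality to the walk with transition matrix $S$.
\end{proof}

\subsection*{Two expansion identities}
For a holomorphic function $F$ of $z_2$ let $|F|_*:=|F|+s|\partial_{z_2}F|$. This norm is submultiplicative. The bounds of Lemma~\ref{ker} remain true in it when $\xi$ and $\zeta$ depend on $z_2$ as above, by differentiation in (a) and by Cauchy's estimate in $\zeta$ in (b).

A \emph{monomial} of degree $n$ is a product $P=\prod_{j=1}^nX_{\sigma_j}(x_j,y_j)$. Its $j$th factor has a row \emph{end} at $x_j$ and a column end at $y_j$, both of \emph{colour} $\sigma_j$. For an end $e$ of colour $\sigma$ put $m_e=m_\sigma$. The points carrying an end are the \emph{sites} of $P$, and they form the set $V(P)$. Two ends at the same site are \emph{compatible} if $\beta=1$, or if one is a row end and the other a column end. A site is \emph{slow} if $z_1,z_2$ are opposite and the site carries exactly two ends, which are compatible and of different colours. If all sites of $P$ are slow, both colours occur equally often, so $n$ is even.

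The \emph{weight} of a linear combination of monomials is the sum of the norms $|\cdot|_*$ of its deterministic coefficients. We write $\cT_k$ for any finite sum $\sum_{r\ge0}M^{-r}T_r$ in which $T_r$ has weight $O_\prec(1)$ and consists of monomials of degree at least $k-2r$. We abbreviate
\[
\cE_n:=\cT_{n+1}+M^{-1}\cT_{n-2}.
\]
Finally, $A\doteq A'$ means that $|\E(A-A')|_*\le N^{-D}$. Here $D$ is arbitrary, and the degrees that occur are bounded in terms of $n$ and $D$ only.

Let $\partial_{xa}$ be the derivative in the $(x,a)$ entry, so that $\partial_{xa}G(i,j)=-G(i,x)G(a,j)$. For a polynomial $F$ in resolvent entries the cumulant expansion reads
\begin{equation}\label{cum}
H_{xa}F\doteq\sum_{r=1}^{r_0}\frac1{(2r-1)!}\sum_{\alpha_i\in\{xa,ax\}}\mathsf c(H_{xa},H_{\alpha_1},\dots,H_{\alpha_{2r-1}})\,\partial_{\alpha_1}\cdots\partial_{\alpha_{2r-1}}F.
\end{equation}
Odd cumulants vanish by symmetry. The cumulants in the $r$th term are $O(S_{xa}M^{1-r})$, and the first term is $S_{xa}(\partial_{ax}+\mathbf 1(\beta=1,a\ne x)\partial_{xa})F$.

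To justify \eqref{cum}, note that it is exact in expectation for polynomials of degree less than $2r_0$ in $H_{xa},H_{ax}$. Outside an event of negligible probability, $|H_{xa}|\le M^{-1/4}$ and all resolvent entries are at most $2$, by \eqref{apriori}. They then stay below $3$ when $H_{xa},H_{ax}$ are multiplied by a number in $[0,1]$. On the exceptional event we use $\|G\|\le N$. Taylor's formula bounds the remainder and its $z_2$-derivative by $N^CM^{-r_0}$, with $C$ independent of $r_0$.

\begin{lemma}\label{red}
Let $P$ be a monomial of degree $n$.\\
(a) If $e$ is an end at $x$, then
\[
P\doteq\sum_{e'}m_em_{e'}\sum_{a\notin V(P)}S_{xa}P^{ee'\to a}+\cE_n.
\]
Here $e'\neq e$ runs over the ends compatible with $e$, and $P^{ee'\to a}$ is obtained by moving $e$ and $e'$ to $a$.\\
(b) If $U\subset V(P)$, then $P\doteq P'+\cE_n$, where $P'$ has weight $O_\prec(1)$ and consists of monomials of degree $n$ whose sites outside $U$ are all slow.
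\end{lemma}

\begin{proof}
(a) Let $P=X_\sigma(x,y)F$, with $e$ the row end of the first factor. A column end is treated by transposition. Since $X_\sigma=-m_\sigma(H+m_\sigma)G_\sigma$,
\begin{equation}\label{SD}
P=-m_\sigma\sum_a\big(H_{xa}G_\sigma(a,y)+m_\sigma S_{xa}G_\sigma(x,y)\big)F.
\end{equation}
Apply \eqref{cum} and write every $G$ as $m+X$.

The terms with $a\in V(P)$ have weight $O(M^{-r})$. At most $2r-1$ factors of $F$ are differentiated, so their degree is at least $n-2r$.

Let $a\notin V(P)$. A factor of $F$ that is differentiated exactly once produces an off-diagonal entry with an end at $a$. So at most $r-1$ factors of $F$ can fail to contribute to the degree, which is therefore at least $n-r$. The weight is $O(M^{1-r})$. Hence the terms with $r\ge2$, like those with $a\in V(P)$, belong to $M^{-1}\cT_{n-2}$.

It remains to take $a\notin V(P)$ and $r=1$. If $\partial_{ax}$ acts on $G_\sigma(a,y)$, we obtain, together with the second term of \eqref{SD},
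\[
m_\sigma S_{xa}X_\sigma(a,a)G_\sigma(x,y)F.
\]
If it acts on a factor $X_{\sigma'}(x',y')$ of $F$, we obtain the other factors of $F$ multiplied by
\[
m_\sigma S_{xa}X_\sigma(a,y)X_{\sigma'}(x',a)G_{\sigma'}(x,y').
\]
In both cases the $X$ part of the remaining $G$ gives degree $n+1$. Its $m$ part gives the stated term for a column end $e'$ at $x$. For $\beta=1$ the derivative $\partial_{xa}$ gives in the same way the terms for the other row ends at $x$, and terms of degree $n+1$.

(b) If a site outside $U$ carries at least three ends, (a) replaces $P$ by monomials of degree $n$ with one more site. This can happen at most $2n$ times. So we may assume that each site outside $U$ carries at most two ends.

Suppose that such a site $x$ is not slow. We show that $P\doteq\cE_n$. This is immediate from (a) if $x$ carries no compatible pair. Otherwise $\xi'=m_em_{e'}$ satisfies $|1-\xi'|\ge c$. Let $P_a$ be $P$ with $x$ replaced by $a$, and let $V=V(P)\setminus\{x\}$. By (a),
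\begin{equation}\label{two}
P_a-\xi'\sum_{a'}S_{aa'}P_{a'}\doteq\cE_n\qquad(a\notin V).
\end{equation}
For $a\in V$ the left side has bounded weight and degree $n$. Multiply by $((1-\xi'S)^{-1})_{xa}$, which is $O_\prec(1/M)$ for $a\in V$, and sum over all $a$.
\end{proof}

At a slow site \eqref{two} still holds, but it is unstable. We use the following conservation law instead of inverting it.

\begin{lemma}\label{cur}
Let $x$ be a slow site of a monomial $P$ of degree $n$, and define $P_a$ and $V$ as above. For every deterministic vector $w$ of polynomial size,
\[
\sum_a\big((\zeta+1-S)w\big)_aP_a\doteq\sum_{u,v\notin V}S_{uv}(w_v-w_u)J_{uv}+\max_a|w_a|_*\,\cT_{n-2},
\]
where $J_{uv}$ is of the form $\cT_{n+1}$ and has its sites in $V\cup\{u,v\}$. Under \textbf{\textup{(R)}}, exchanging the sites $u$ and $v$ turns $J_{uv}$ into $J_{vu}$.
\end{lemma}

\begin{proof}
Exchanging the colours if necessary, and using $G=G^T$ if $\beta=1$, we may write $P_a=X_1(y,a)X_2(a,y')F$. Put $\tilde P_a=G_1(y,a)G_2(a,y')F$. Regarding $w$ as a diagonal matrix, we have $(z_1-z_2)G_1wG_2=G_1w-wG_2+G_1[H,w]G_2$. Thus
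\begin{multline}\label{ward}
(z_1-z_2)\sum_aw_a\tilde P_a=\big(w_{y'}G_1(y,y')-w_yG_2(y,y')\big)F\\
+\sum_{u\ne v}(w_v-w_u)H_{uv}G_1(y,u)G_2(v,y')F.
\end{multline}
Apply \eqref{cum} to $H_{uv}$. When $\partial_{vu}$ acts on one of the two displayed resolvents, the term $r=1$ is $-S_{uv}(G_1(u,u)\tilde P_v+G_2(v,v)\tilde P_u)$. The $m$ parts of these two diagonal entries contribute
\[
-(m_1-m_2)\sum_a((1-S)w)_a\tilde P_a.
\]
Move this to the left and divide by $m_1-m_2$. By \eqref{zeta} the left side becomes $\sum_a((\zeta+1-S)w)_a\tilde P_a$.

Let $J_{uv}$ collect the remaining terms with $u,v\notin V$. In them each of the $n$ original factors leaves at least one factor $X$. For $r=1$ the derivative creates one more, namely $X_1(u,u)$, $X_2(v,v)$ or an off-diagonal entry. For $r\ge2$ there is a factor $1/M$. So $J_{uv}=\cT_{n+1}$. Under \textbf{(R)} the entries $H_{uv}$ and $H_{vu}$ have the same law, which gives the symmetry.

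Write $\bar w=\max_a|w_a|_*$. If exactly one of $u,v$ lies in $V$, the weight is $O(\bar wM^{1-r})$ and, as in Lemma~\ref{red}, the degree is at least $n-2-(r-1)$. If both lie in $V$, the weight is $O(\bar wM^{-r})$ and the degree is at least $n-2-(2r-1)$. These terms are of the form $\bar w\cT_{n-2}$. So are the first term on the right of \eqref{ward} and the contribution of $\tilde P_a-P_a$, which vanishes unless $a\in\{y,y'\}$.
\end{proof}

Under \textbf{(R)} both identities are \emph{local}. In Lemma~\ref{red}(b), replace the inverse by the polynomial of Lemma~\ref{ker}(a). Then all new sites lie within $W\log^3N$ of $V(P)\setminus U$. In Lemma~\ref{cur} they lie within $CW$ of the support of $w$. Sites outside these regions enter the coefficients only through Kronecker deltas. So the identities keep the same coefficients when such sites are moved injectively to other points outside the region.

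\subsection*{The size of the current}
Fix a small $\epsilon>0$. A sequence $(B_n)_{n\in\mathbb Z}$, each term of which lies between two fixed powers of $N$, is \emph{admissible} if
\begin{equation}\label{adm}
B_{n+1}\le N^{-\epsilon}B_n,\qquad\theta B_{n-2}\le N^{-\epsilon}B_n.
\end{equation}
Suppose that a linear functional is $O_\prec(B_n)$ on monomials of degree $n$, for every fixed $n\ge0$. Then it is $O_\prec(B_k)$ on $\cT_k$, and $O_\prec(N^{-\epsilon}B_n)$ on $\cE_n$ and on $\theta\cT_{n-2}$. Let $Z_n$ be the maximum of $|\E P|_*$ over all monomials of degree $n$.

\begin{lemma}\label{flux}
Let $z_1,z_2$ be opposite, let $B$ be admissible, and suppose $Z_k\prec B_k$ for every $k\ge0$. Then for $w=w^x_\zeta$ with any $x\in\T$,
\[
\Big|\sum_{u,v\notin V}S_{uv}(w_v-w_u)\E J_{uv}\Big|_*\prec N^{\epsilon/2}\,\Gamma B_{n+1}.
\]
\end{lemma}

\begin{proof}
Without \textbf{(R)} we have $\Gamma=\ell(s)/W$, and the claim follows from the bound on $\|g\|_1$ in Lemma~\ref{ker}(b). Assume \textbf{(R)}, so that $\Gamma=1$. Put $K=N^{\epsilon/4}$ and $R_j=WK^j$, and let $\B(o,\rho)\subset\T$ be the ball of radius $\rho$ about a half-integer point $o$.

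\emph{States.} Let $\Omega\subset\T$, and let $U$ be a set of additional labels. A \emph{state} on $\Omega$ is a functional on formal monomials with sites in $\Omega\sqcup U$ of the form
\[
\F(P)=\sum_k\pm\E[\iota_kP].
\]
Here each $\iota_k$ places the labels injectively in $\T\setminus\Omega$. The number of terms and the size of $U$ are bounded independently of $N$. For $\alpha\ge N^{-C}$ we write $\F\prec\alpha$ if $|\F(P)|_*\prec\alpha B_n$ for all such monomials of degree $n$, for every fixed $n\ge0$. As always, such statements are uniform over families. By locality, states satisfy the identities of Lemmas~\ref{red} and~\ref{cur} whenever the regions described above lie in $\Omega$.

Let $\Omega$ be a ball about $o$, and let $\mathsf r$ be the reflection about $o$, acting trivially on $U$. A state is \emph{odd} if $\F\circ\mathsf r=-\F$. By \textbf{(R)}, reflecting the sites in $\Omega$ has the same effect on the expectation as replacing $\iota_k$ by its reflection. Hence $\F-\F\circ\mathsf r$ is an odd state for every state $\F$. We prove the following by induction on $j\ge1$.
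\begin{itemize}
\item[$(\mathrm P_j)$] If $R_j\le\ell(s)$ and an odd state satisfies $\F\prec\alpha$ on $\B(o,R_j)$, then $\F\prec K^{1-j}\alpha$ on $\B(o,R_1)$.
\end{itemize}
The case $j=1$ is trivial, and only boundedly many $j$ occur.

\emph{A consequence of $(\mathrm P_1),\dots,(\mathrm P_j)$.} Let $\F\prec\alpha$ be any state on a set $\Omega$, and let $\rho\le\min(R_{j+1},\ell(s))$. Suppose that, whenever $S_{uv}(w_v-w_u)\not\equiv0$, the set $\Omega$ contains $u$, $v$ and the ball of radius $\rho$ about their midpoint. Then
\begin{equation}\label{dip}
\Big|\sum_{u,v\notin V}S_{uv}(w_v-w_u)\F(J_{uv})\Big|_*\prec\alpha K^2B_{n+1}\sum_{u,v}S_{uv}|w_v-w_u|_*\Big(\frac W\rho+\sum_{q\in V\cap\Omega}\frac1{\langle u-q\rangle}\Big).
\end{equation}
Indeed, by antisymmetry we may replace $\F(J_{uv})$ by $\frac12(\F(J_{uv})-\F(J_{vu}))$. Let $\rho'=\min(\rho,\frac12\operatorname{dist}(u,V\cap\Omega))$. If $\rho'<R_1$, the trivial bound $\alpha B_{n+1}$ suffices. Otherwise choose $i\le j$ with $R_i\le\rho'\le R_{i+1}$. Restrict $\F$ to the ball of radius $R_i$ about the midpoint of $u$ and $v$, and treat the points of $V\cap\Omega$ as further labels. The reflection $\mathsf r$ of this ball exchanges $J_{uv}$ and $J_{vu}$. Applying $(\mathrm P_i)$ to $\F-\F\circ\mathsf r$ gains the factor $K^{1-i}\le K^2W/\rho'$. This proves \eqref{dip}.

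\emph{The induction step.} Let $R_{j+1}\le\ell(s)$, and let $\F\prec\alpha$ be odd on $\B(o,R_{j+1})$. By $(\mathrm P_j)$ it suffices to show that $\F\prec\alpha/K$ on $\B(o,R_j)$.

By Lemma~\ref{red}(b) we need only bound $\F(P)$ for monomials $P$ of degree $n$ whose sites outside $U$ are slow and lie in $\B(o,2R_j)$. By oddness, $2\F(P)=\F(P)-\F(\mathsf rP)$. We can turn $P$ into $\mathsf rP$ by boundedly many moves, each taking one slow site $x$ to a vacant point $x'\in\B(o,2R_j)$. For one such move \eqref{two} gives
\begin{equation}\label{move}
\F(P_x)-\F(P_{x'})=\xi\sum_a(S_{xa}-S_{x'a})\F(P_a)+O_\prec(\alpha N^{-\epsilon}B_n),
\end{equation}
where here and below errors are measured in $|\cdot|_*$.

Let $R=R_{j+1}/\log^3N$, $t=W^2/R^2$ and $w=w^x_t-w^{x'}_t$. Then $t\ge s$ and $\ell(t)=R$. By Lemma~\ref{ker}(c) we may cut $w$ off outside $\B(o,R_{j+1}/2)$ at a negligible cost. We have
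\[
Se_x-Se_{x'}=(t-\zeta)w+(\zeta+1-S)w.
\]
By Lemma~\ref{ker}(b), $\|w\|_1\prec RR_j/W^2$. So the first vector on the right has $\ell^1$ norm $O_\prec(R_j/R)=O_\prec(1/K)$, and it contributes $O_\prec(\alpha B_n/K)$ to \eqref{move}.

To the second vector we apply Lemma~\ref{cur}. Since $\|w\|_\infty\prec\theta(t)\le\theta$, the last term in that lemma contributes $O_\prec(\alpha N^{-\epsilon}B_n)$. For the current we use \eqref{dip} with $\rho=R_{j+1}/4$. The sum on its right side is $O_\prec(1)$ by Lemma~\ref{ker}(b). So the current contributes $O_\prec(\alpha K^2B_{n+1})$, and $K^2B_{n+1}\le K^{-2}B_n$. This proves $(\mathrm P_{j+1})$.

\emph{Conclusion.} Apply \eqref{dip} with $\F=\E$, $\Omega=\T$, $\rho=\ell(s)$ and $w=w^x_\zeta$. The sum on the right is again $O_\prec(1)$.
\end{proof}

\subsection*{Moments of the resolvent}
\begin{lemma}\label{mom}
Under \eqref{apriori} we have $Z_n\prec\theta^{\lceil n/2\rceil}$ for every fixed $n\ge0$.
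\end{lemma}

\begin{proof}
Put $B_n(\mu)=\mu^{n/2}$ for even $n$ and $B_n(\mu)=N^\epsilon\mu^{(n+1)/2}$ for odd $n$. Let $A$ be a fixed power of $N$ and
\[
B_n=B_n(N^\epsilon\theta)+A\,B_n(N^\epsilon\lambda).
\]
For small $\epsilon$ this sequence is admissible, and $N^{\epsilon/2}\Gamma B_{n+1}\le N^{-\epsilon}B_n$ for even $n$. By \eqref{apriori} and $\|\partial_zG\|\le N^2$, the bounds $Z_n\prec B_n$ hold for all $n\ge0$ with $A=N^4$.

Suppose they hold for some $A$, and let $P$ have degree $n\ge1$. By Lemma~\ref{red}(b) we may assume, at a cost $O_\prec(N^{-\epsilon}B_n)$, that all sites of $P$ are slow. Then $n$ is even. Choose a site $x$, and apply \eqref{two} and then Lemma~\ref{cur} with $w=w^x_\zeta$. Lemmas~\ref{ker}(b) and~\ref{flux} give
\[
|\E P|_*\prec N^{-\epsilon}B_n+N^{\epsilon/2}\Gamma B_{n+1}+\theta B_{n-2}\prec N^{-\epsilon}B_n.
\]
Since $Z_0=1=B_0(N^\epsilon\theta)$, the bounds hold with $A$ replaced by $N^{-\epsilon}A$. For a given $n$, finitely many iterations give $Z_n\prec B_n(N^\epsilon\theta)$. As $\epsilon$ is arbitrary, the lemma follows.
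\end{proof}

We now verify \eqref{apriori}. The next estimate is known in the settings of \cite{YY,ER,DYYY,FYY}. We deduce it for our model from Lemma~\ref{mom}, by an induction over scales similar to the one in \cite{YY}.

\begin{lemma}\label{local}
For $z\in\mathbf D$ we have $\Lambda(z)^2\prec\theta(|\im z|)$.
\end{lemma}

\begin{proof}
We may take $\im z>0$. For $\im z=1$ the claim is $\Lambda\prec M^{-1/2}$. This is contained in \cite[Theorem 2.3]{EKYY}, which applies to every doubly stochastic $S$ with entries $O(1/M)$ and $M\ge N^c$, under our moment assumption. Let $K=W^{\tau/8}$. It suffices to pass from $z=E+iy$ to $z'=E+iy'\in\mathbf D$ with $y/K\le y'\le y$, since boundedly many such steps cover $\mathbf D$.

Let $A_x=\operatorname{diag}(S_{xa}^{1/2})_a$ and $T(z)=\max_{x,x'}\|A_xG(z)A_{x'}\|_{\rm HS}$. Clearly $T\le C(\Lambda+M^{-1/2})$. For functions with $|\varphi|\le\psi$, Cauchy--Schwarz in an eigenbasis of $H$, with eigenvalues $\lambda_j$, gives
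\begin{align*}
\|A_x\varphi(H)A_{x'}\|_{\rm HS}^2&=\sum_{j,k}\overline{\varphi(\lambda_j)}\varphi(\lambda_k)(A_x^2)_{jk}(A_{x'}^2)_{kj}\\
&\le\|A_x\psi(H)A_x\|_{\rm HS}\|A_{x'}\psi(H)A_{x'}\|_{\rm HS}.
\end{align*}
For real $t$ we have $|(t-z')^{-1}-(t-z)^{-1}|\le K\im(t-z)^{-1}$. Therefore $T(z')\le(1+K)T(z)\prec K\theta(y)^{1/2}$.

Next we work at $z'$, on the event $\Lambda\le W^{-\tau/4}$. Superscripts denote resolvents of minors. Their entries differ from those of $G$ by $O(\Lambda^2)$, because $G^{(x)}_{aa'}=G_{aa'}-G_{ax}G_{xa'}/G_{xx}$. For $x\ne x'$, Schur's formula gives
\begin{align*}
G_{xx'}&=-G_{xx}G^{(x)}_{x'x'}\Big(H_{xx'}-\sum_{a,a'\ne x,x'}H_{xa}G^{(xx')}_{aa'}H_{a'x'}\Big),\\
1/G_{xx}&=H_{xx}-z'-\sum_{a,a'\ne x}H_{xa}G^{(x)}_{aa'}H_{a'x}.
\end{align*}
By the large deviation bounds for quadratic forms \cite{EKYY}, each sum differs from its conditional mean given the minor by $O_\prec(\Psi)$, where $\Psi=T+M^{-1/2}+\Lambda^2$. So $G_{xx'}\prec\Psi$, and the vector $u_x=G_{xx}-m$ satisfies $(1-m^2S)u=O_\prec(\Psi)$. Lemma~\ref{ker}(a) gives $\Lambda\prec\Psi$, and hence
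\[
\mathbf 1(\Lambda(z')\le W^{-\tau/4})\,\Lambda(z')\prec K\theta(y)^{1/2}\le W^{-3\tau/8}.
\]
The function $\Lambda$ is $O(N^2)$-Lipschitz in $y'$, and the indicator equals one at $y'=y$ with high probability. A union bound over a grid of mesh $N^{-4}$ therefore removes the indicator.

Thus \eqref{apriori} holds for the pair $(z',\bar z')$ with $\lambda=K^2\theta(y')$. For this pair $|X_1(x,x')|^{2k}$ is a monomial of degree $2k$. Lemma~\ref{mom} and Markov's inequality give $\Lambda(z')^2\prec\theta(y')$.
\end{proof}

\subsection*{The covariance}
\begin{proof}[Proof of Proposition~\ref{res}]
By Lemma~\ref{local}, \eqref{apriori} holds for all $z_1,z_2\in\mathbf D$ with $\lambda=\theta(\min_\sigma|\im z_\sigma|)$. So Lemma~\ref{mom} applies. With $z_1=z_2$ and $n=1$ it gives the claim on the expectation.

\emph{Step 1: two resolvents.} Fix $y$, and let $\tilde P_a=G_1(y,a)G_2(a,y)$ and $\Pi_y=\sum_aS_{ya}\E\tilde P_a$. We claim that
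\begin{equation}\label{Pi}
\Big|\Pi_y-\Big(\frac{\xi S}{1-\xi S}\Big)_{yy}\Big|_*\prec\Gamma\theta^2.
\end{equation}

For opposite $z_1,z_2$, follow the proof of Lemma~\ref{cur} with $F=1$, $y'=y$ and $w=w^y_\zeta$. After division by $m_1-m_2$ the left side has expectation $\Pi_y$. The first term on the right of \eqref{ward} gives $w_y+O_\prec(\theta^2)$, and $w_y$ is the matrix entry in \eqref{Pi}. The current gives $O_\prec(\Gamma\theta^2)$, by Lemma~\ref{flux} with $B=B(N^\epsilon\theta)$ and $\epsilon$ arbitrary. The remaining terms have $y\in\{u,v\}$. For $r=1$ they have weight $O_\prec(\theta)$ and contain a factor $X$. For $r\ge2$ they have weight $O_\prec(\theta/M)$. This proves \eqref{Pi}.

If $z_1,z_2$ lie in the same half-plane, then $\theta=1/M$. For $a\ne y$ expand $X_2(a,y)$ as in \eqref{SD}, with summation index $a'$. The term $r=1$ contains $\xi S_{aa'}\tilde P_{a'}$ for every $a'$. If $a'\ne y$, the other terms have degree $3$, or weight $O(1/M)$ and degree at least $2$. If $a'=y$, they have weight $O(1/M)$ and degree at least $1$, or weight $O(M^{-2})$. For $a=y$ we use Lemma~\ref{mom} directly. Altogether
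\[
\E\tilde P_a-\xi\sum_{a'}S_{aa'}\E\tilde P_{a'}=\mathbf 1(a=y)\big(\xi+O_\prec(M^{-1})\big)+O_\prec(M^{-2})
\]
in $|\cdot|_*$. Applying $S(1-\xi S)^{-1}$ and using Lemma~\ref{ker}(a) gives \eqref{Pi}.

\emph{Step 2: correlations with the trace.} Let $\Xi=\Tr G_2-\E\Tr G_2$. Let $\mathcal Z_n$ be the maximum of $|\E[P\Xi]|$ over monomials $P$ of degree $n$ with colour $1$ only. Note that $\mathcal Z_0=0$. We claim that
\begin{equation}\label{Zp}
\mathcal Z_n\prec s^{-1}\theta^{\lceil(n+1)/2\rceil}.
\end{equation}

Repeat the proof of Lemma~\ref{red} with $F\Xi$ in place of $F$. The new terms are those in which $\Xi$ is differentiated, and $\partial_{ax}\Xi=-\partial_{z_2}G_2(x,a)$. At most $2r-2$ derivatives are left for $G_1(a,y)F$. For $a\in V(P)$ this gives weight $O(M^{-r})$ and degree at least $n+1-2r$. For $a\notin V(P)$ it gives degree $n+1$ if $r=1$. If $r\ge2$ it gives weight $O(M^{1-r})$ and degree at least $n+1-r$, since removing $G_1(a,y)$ takes one derivative and removing a factor of $F$ takes two. So the new terms add up to $\partial_{z_2}\E\cT_{n+1}$, which Lemma~\ref{mom} bounds by the right side of \eqref{Zp}.

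A monomial of one colour has no slow site. Hence
\[
\E[P\Xi]=\E[\cE_n\Xi]+O_\prec\big(s^{-1}\theta^{\lceil(n+1)/2\rceil}\big),
\]
where $\cE_n$ has colour $1$ only. Now iterate as in Lemma~\ref{mom}, with the admissible sequence $s^{-1}B_{n+1}(N^\epsilon\theta)+A\,B_n(N^\epsilon\lambda)$. This proves \eqref{Zp}.

\emph{Step 3: the leading terms.} Apply \eqref{SD} to $X_1(x,x)\Xi$ and sum over $x$. By \eqref{Zp} and Lemma~\ref{mom}, the following terms are $O_\prec(\theta^2/s)$ for each $x$:
\begin{itemize}
\item those in which $\Xi$ is not differentiated, if they have degree at least $2$ or weight $O(1/M)$;
\item those in which $\Xi$ is differentiated, if they have weight $O(1/M)$ and positive degree, or weight $O(M^{-2})$.
\end{itemize}
For $r=1$ this leaves $m_1^2\E[\Xi\Tr G_1]$ and $m_1\partial_{z_2}\sum_y\Pi_y$. If $\beta=1$, it also leaves a second copy of the latter without the terms $a=x$.

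For $r=2$ it leaves only the terms with $a\ne x$ in which $\partial_{ax}$ acts on $G_1(a,x)$ and $\partial_{ax}\partial_{xa}$ acts on $\Xi$. There are six of them, which cancels the $3!$ in \eqref{cum}. Their deterministic part is $-m_1\mathsf c_{xa}(-m_1^2)\partial_{z_2}m_2^2$. Therefore
\begin{align*}
(1-m_1^2)\E[\Xi\Tr G_1]={}&m_1\partial_{z_2}\Big(\frac2\beta\sum_y\Pi_y-\Big(\frac2\beta-1\Big)\xi\Tr S\Big)\\
&+2m_1^3m_2m_2'\sum_{x\ne a}\mathsf c_{xa}+O_\prec(N\theta^2/s).
\end{align*}
Insert \eqref{Pi} and divide by $1-m_1^2$. Since $m_1'=m_1^2/(1-m_1^2)$ and $\Gamma\theta=\delta(s)$, this is the stated formula.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} B.~Altshuler and B.~Shklovskii. Repulsion of energy levels and conductivity of small metal samples. \emph{Sov. Phys. JETP} 64, 1986.
\bibitem{AL} M.~Avellaneda and F.-H.~Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40, 1987.
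\bibitem{DYYY} S.~Dubova, K.~Yang, H.-T.~Yau and J.~Yin. Delocalization of two-dimensional random band matrices. arXiv:2503.07606.
\bibitem{EK1} L.~Erd\H os and A.~Knowles. The Altshuler--Shklovskii formulas for random band matrices I: the unimodular case. \emph{Comm. Math. Phys.} 333, 2015.
\bibitem{EK2} L.~Erd\H os and A.~Knowles. The Altshuler--Shklovskii formulas for random band matrices II: the general case. \emph{Ann. Henri Poincar\'e} 16, 2015.
\bibitem{EKYY} L.~Erd\H os, A.~Knowles, H.-T.~Yau and J.~Yin. The local semicircle law for a general class of random matrices. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{ER} L.~Erd\H os and V.~Riabov. The zigzag strategy for random band matrices. arXiv:2506.06441.
\bibitem{FYY} J.~Fan, F.~Yang and J.~Yin. A block reduction method for random band matrices with general variance profiles. arXiv:2507.11945.
\bibitem{HK} Y.~He and A.~Knowles. Mesoscopic eigenvalue density correlations of Wigner matrices. arXiv:1808.09436.
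\bibitem{KKP} A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.
\bibitem{KL} V.~Kravtsov and I.~Lerner. Level correlations driven by weak localization in 2D systems. \emph{Phys. Rev. Lett.} 74, 1995.
\bibitem{LY} X.~Lai and F.~Yang. Localization lengths for two-dimensional random band matrices: exponential lower bounds. arXiv:2609.24426.
\bibitem{Louis} J.~Louis. Correlation of local densities of states on mesoscopic energy scales in random band matrices. arXiv:2203.14847.
\bibitem{YYY} F.~Yang, H.-T.~Yau and J.~Yin. Delocalization and quantum diffusion of random band matrices in high dimensions I: self-energy renormalization. arXiv:2104.12048.
\bibitem{YY} H.-T.~Yau and J.~Yin. Delocalization of one-dimensional random band matrices. arXiv:2501.01718.
\end{thebibliography}

\end{document}
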